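# How Many Classes Does Working Independence Create in a Mixture of Functional Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of concurrent functional linear models is often fitted as if a subject's measurements were independent within each class. We ask how many classes BIC then selects. The model has Gaussian errors, an intercept, $C_0$ true classes, $n$ subjects and a fixed number $N$ of visits. The likelihood is maximized over a $J$-dimensional space of functions that does not oversmooth, with $J\le n^{1-\delta}$.

Suppose that the trajectory covariances have largest rank $r<\infty$, and that a rank and separation condition holds on two groups of visits. Then the selected number has exact order $(\log n)^r$. For a common random intercept of variance $\tau^2$, noise variance $\sigma^2$ and two groups of equal size, it is asymptotic to $C_0\log(n/J)/[2\operatorname{arcosh}\{1+\sigma^2/(N\tau^2)\}]$. In the finite-rank setting, BIC prefers this misspecified fit to the correct model whenever a covariance function is charged many more than $J(\log n)^r$ degrees of freedom. With uniformly random visit times and polynomially decaying eigenvalues, the selected number grows at least as a power of $n$.

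**Keywords:** Mixtures of functional linear regressions; Working independence; BIC; Number of components; Mehler's formula.

## 1. Introduction

Working independence is a standard device in longitudinal data analysis. For a single population, ignoring the within-subject correlation leaves regression estimates consistent (Liang and Zeger, 1986). The device is also common for heterogeneous populations, and it underlies group-based trajectory modeling (Nagin, 1999).

Wang et al. (2016) introduced mixtures of concurrent functional linear models (FLMs), in which a subject of class $c$ follows

$$y(t)=\mathbf X(t)^T\boldsymbol\beta_c(t)+\zeta_c(t)+e(t),\qquad t\in T. \tag{1.1}$$

Here $\zeta_c$ is a centered Gaussian trajectory effect with covariance $\Gamma_c$, and $e$ is measurement error. They fit a full model, which estimates $\Gamma_c$, and a reduced model, which assumes independence within classes. One BIC comparison chooses both the model type and the number of classes.

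These two choices interact. Class membership itself induces correlation, so extra classes can stand in for a covariance function. This suggests a question: how many classes is a covariance function worth, and which of the two will BIC pay for?

It is known that a misspecified covariance can bias a mixture fit and produce spurious classes (Bauer and Curran, 2004; Heggeseth and Jewell, 2013). For correctly specified mixtures, Keribin (2000) and Gassiat and van Handel (2013) prove consistency of penalized likelihood order estimates. Under misspecification, Cai et al. (2021) show that the posterior number of components diverges, but give no rate.

Two other lines of work concern Gaussian location mixtures. Polyanskiy and Wu (2020) bound the number of atoms of the unpenalized nonparametric maximum likelihood estimate from above, and Han et al. (2026) study that estimate in all dimensions. Wu and Verdú (2010) and Ma et al. (2024) study approximation by finite mixtures, and the latter find the order of the number of components needed on the line with known variance. We know of no matching upper and lower growth rates for the selected order in the present problem.

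In this article we obtain such rates. The central step is a lower bound on approximation error. It holds for all mixtures whose components make two groups of visits independent, so neither variance functions nor non-Gaussian components can evade it. We study global maximum likelihood over finite-dimensional function spaces, not the kernel EM iteration. Wang et al. motivate their degrees of freedom by one such space, the step functions.

Section 2 states the approximation result and Section 3 treats BIC. Examples follow in Section 4 and remarks in Section 5. All proofs are in the Appendix.

## 2. Mixtures of Functional Linear Models under Working Independence

### 2.1. Model Specification

We observe $n$ independent copies $Z_i$ of $Z=(D,\mathbf y)$. The design is $D=\{t_j,\mathbf X(t_j)\}_{j\le N}$, with $\mathbf X(t_j)\in\mathbb R^p$ and $N$ fixed. The visit times may be fixed or random. Given $D$,

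$$\mathbf y\sim\sum_{c=1}^{C_0}\pi_c\,\mathcal N\big(\mathbf m_c,\ \{\Gamma_c(t_j,t_l)\}_{j,l}+\sigma^2I\big),\qquad \mathbf m_c=\{\mathbf X(t_j)^T\boldsymbol\beta_c(t_j)\}_{j\le N}, \tag{2.1}$$

where $\pi_c>0$ and $\sigma>0$. Let $f_0$ be the density of $Z$ with respect to $\mu$, the product of the law of $D$ and Lebesgue measure. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\mu$.

Except in Theorem 3, the trajectory effects have finite rank: $\zeta_c(t)=\sum_{q\le r_c}\xi_qv_{qc}(t)$, with independent standard normal scores $\xi_q$. Put $r=\max_cr_c\ge1$, and let $V_c$ be the $N\times r_c$ matrix $\{v_{qc}(t_j)\}$. A subscript $G$ restricts a vector or matrix to the visits in $G$. We use two conditions.

**(C1)** The first coordinate of $\mathbf X$ is 1. The functions $\boldsymbol\beta_c$ and $\Gamma_c$ are bounded, and $E\exp\{\epsilon_0|\mathbf X(t_j)|^2\}<\infty$ for some $\epsilon_0>0$ and all $j$.

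**(C2)** The visits can be partitioned into sets $A$ and $B$ so that the following has positive probability. For both $G=A$ and $G=B$, each $V_{c,G}$ has rank $r_c$, and the affine spaces $\mathbf m_{c,G}+\operatorname{col}(V_{c,G})$, $c\le C_0$, are distinct.

The rank requirement resembles the condition of Anderson and Rubin (1956) in factor analysis, and it forces $N\ge2r$. The second requirement says that each group of visits can tell the true classes apart.

We say that the *loadings are common* if $V_c=V$ for all classes and designs. This covers a common covariance on a common grid, and a common random intercept under any design. In that case let $s_1,\dots,s_r$ be the eigenvalues of $V^TV/\sigma^2$. Let $\rho_1,\dots,\rho_r\in(0,1)$ be the nonzero within-class canonical correlations of $\mathbf y_A$ and $\mathbf y_B$. Put

$$a_q=\operatorname{arcosh}\Big(1+\frac1{s_q}\Big),\qquad a_q^*=\operatorname{arcosh}\frac{1+\rho_q}{2\rho_q}.$$

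Call the partition *balanced* if $V_A^TV_A=V_B^TV_B$. Then $\rho_q=s_q/(s_q+2)$, and hence $a_q^*=a_q$.

### 2.2. Approximation by Independent Classes

**Definition 1.** *Let $h_C$ be the infimum of $H(f_0,f)$ over all $f$ that, given $D$, are mixtures of $C$ densities under each of which $\mathbf y_A$ and $\mathbf y_B$ are independent. The weights and densities may depend on $D$ in any way.*

Throughout, $K$ and $c_0$ denote positive constants, free of $n$ and $C$, that may change from line to line.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) For all $C\ge1$, $\ \exp(-KC^{1/r})\le h_C\le K\exp(-C^{1/r}/K)$.*

*(b) If the loadings are common, then as $C\to\infty$,*

$$\frac{\prod_qa_q}{C_0}-o(1)\ \le\ \frac{\{\log(1/h_C)\}^r}{C}\ \le\ \frac{r!\prod_qa_q^*}{C_0}+o(1).$$

The approximating mixtures discretize the scores by rescaled Gauss–Hermite rules, as in Karvonen et al. (2021), with a scale adapted to our loss. The converse uses the fact that $C$ independent classes give a cross-moment operator of rank at most $C$. Kasahara and Shimotsu (2014) use this fact to identify the number of components. The trigonometric test functions in part (a) follow an idea of Ma et al. (2024).

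## 3. Model Selection

### 3.1. The Criterion

Let $\mathcal S=\mathcal S_n$ be a $J$-dimensional linear space of bounded measurable functions on $T$ that contains the constants. Splines, step functions and polynomials are examples, and $J$ plays the role of the inverse bandwidth. Distances between functions are in the supremum norm. Put $L=\log n$ and $\Lambda=\log(n/J)$.

The reduced model $\mathcal R_C$ consists of the densities

$$\sum_{c=1}^Cw_c\prod_{j=1}^N\phi\{y_j\mid\mathbf X(t_j)^T\mathbf b_c(t_j),\ \sigma_c^2(t_j)\}.$$

Here $\phi(\cdot\mid m,v)$ is the $\mathcal N(m,v)$ density and $w$ is a probability vector. The coordinates of $\mathbf b_c$ lie in $\mathcal S$ and are bounded by $L$. The function $\sigma_c^2\in\mathcal S$ takes values in $[1/L,L]$.

The full model $\mathcal F_C$ has the same weights and means, and covariance matrices $\{\Omega_c(t_j,t_l)\}+\tilde\sigma^2I$. Here $\tilde\sigma^2\in[1/L,L]$, and $\Omega_c\in\mathcal S'\otimes\mathcal S'$ is positive semidefinite and bounded by $L$. The space $\mathcal S'$ of bounded functions has dimension $J_\Gamma$.

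We count degrees of freedom as Wang et al. do:

$$d(\mathcal R_C)=(p+1)CJ+C-1,\qquad d(\mathcal F_C)=pCJ+CJ_\Gamma^2+C.$$

With $\ell(f)=\sum_i\log f(Z_i)$, put $\mathrm{BIC}(\mathcal M)=-2\sup_{f\in\mathcal M}\ell(f)+d(\mathcal M)L$. Let $\hat C$ minimize $\mathrm{BIC}(\mathcal R_C)$ over $1\le C\le n$. The last condition excludes oversmoothing.

**(C3)** For some $\delta>0$, $J\le n^{1-\delta}$ for large $n$. Every coordinate of every $\boldsymbol\beta_c$, and every $v_{qc}$, is within $O(\sqrt{J/n})$ of $\mathcal S$.

For twice continuously differentiable functions on an interval, (C3) holds for linear splines with $J\asymp n^{1/5}$ equally spaced knots. On a common grid it holds with $J=N$.

### 3.2. The Number of Classes

**Theorem 2.** *Assume (C1)–(C3).*

*(a) With probability tending to one, $K^{-1}(\log n)^r\le\hat C\le K(\log n)^r$.*

*(b) If the loadings are common, then*

$$\frac{C_0}{r!\prod_q(2a_q^*)}-o_P(1)\ \le\ \frac{\hat C}{\Lambda^r}\ \le\ \frac{C_0}{\prod_q(2a_q)}+o_P(1).$$

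The order of $\hat C$ is thus set by the number of principal components, and the number of subpopulations affects only the constant. For a balanced partition the bounds in (b) differ by the factor $r!$, so they meet when $r=1$.

**Corollary 1.** *Let $\Gamma_c\equiv\tau^2>0$ for all $c$ and let $N$ be even. Assume (C1)–(C3) with $|A|=|B|$. Then*

$$\frac{\hat C}{\log(n/J)}\ \xrightarrow{P}\ \frac{C_0}{2\operatorname{arcosh}\{1+\sigma^2/(N\tau^2)\}}.$$

Infinite rank can give much faster growth.

**Theorem 3.** *Assume (C1) and $N\ge2$. Let the $t_j$ be independent and uniform on $[0,1]$, and independent of the measurable process $\mathbf X(\cdot)$. Let each $\zeta_c$ have continuous paths. Assume (C3), with the condition on $v_{qc}$ replaced by $E\operatorname{dist}(\zeta_c,\mathcal S)^2=O(\sqrt{J/n})$. If the eigenvalues of $\Gamma_1$ satisfy $\lambda_q\ge c_0q^{-b}$ for some $b>1$, then for every $\epsilon>0$,*

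$$\Pr\{\hat C\ge(n/J)^{1/(4b-2)-\epsilon}\}\to1.$$

For example, Brownian trajectory effects give at least $(n/J)^{1/6-\epsilon}$ classes. The conditions then hold for Lipschitz coefficients and step functions on $J\asymp n^a$ equal bins, $1/3<a<1$.

### 3.3. The Model Type

One might expect the problem to disappear once the full model is a candidate. Whether it does depends on the charge for a covariance function.

**Theorem 4.** *Assume (C1)–(C3), and minimize BIC over all $\mathcal R_C$ and $\mathcal F_C$ with $C\le n$.*

*(a) If $J_\Gamma^2/\{J(\log n)^r\}\to\infty$, then with probability tending to one the minimizer is a reduced model, with order $(\log n)^r$ classes. This holds even when $f_0\in\mathcal F_{C_0}$.*

*(b) If $J_\Gamma^2/\{J(\log n)^r\}\to0$ and each $v_{qc}$ is within $O(\sqrt{(J+J_\Gamma^2)/n})$ of $\mathcal S'$, then with probability tending to one the minimizer is a full model.*

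The usual orders for smoothing curves and surfaces are $J\asymp n^{1/5}$ and $J_\Gamma\asymp n^{1/6}$. They fall under (a), so BIC then gets both the model type and the number of classes wrong.

There is a simple remedy. Add rank-$r$ covariances with factors in $\mathcal S$ to the candidates, and charge each of them $rJ$ degrees of freedom. The proof of (b) shows that a reduced model is then selected with probability tending to zero.

## 4. Examples

### 4.1. Random Intercepts

Put $s=N\tau^2/\sigma^2$. Table 1 evaluates the limit in Corollary 1.

Table 1: Limit of $\hat C/\{C_0\log(n/J)\}$

| $s$ | 1 | 2 | 4 | 10 | 20 |
|---|---|---|---|---|---|
| Limit | 0.38 | 0.52 | 0.72 | 1.13 | 1.59 |

With four fixed visits and intraclass correlation $1/2$, the formula is $\hat C\sim C_0\log_4n$. For large $s$ the limit behaves like $\sqrt{s/8}$, so more visits also produce more classes.

For odd $N$, suppose (C2) holds with group sizes $(N\pm1)/2$. We have $\rho_1^{-2}=\prod_{G=A,B}\{1+\sigma^2/(|G|\tau^2)\}$. By the arithmetic–geometric mean inequality, the lower bound of Corollary 1 holds with $N-1/N$ in place of $N$. The upper bound is unchanged.

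### 4.2. The Simulation Designs of Wang et al.

Scenarios 1 and 2 of Wang et al. (2016) have two classes of rank two on a regular grid. The odd and even visits satisfy (C2), because the two classes have different trigonometric frequencies. Hence $\hat C\asymp(\log n)^2$ in both scenarios.

This does not conflict with their favorable experience with BIC. Their experiment has $n=100$ and $C\le3$, and its bandwidths make $J_\Gamma^2$ comparable to $J$, as in Theorem 4(b).

## 5. Concluding Remarks

Under our conditions, a covariance function of rank $r$ is worth order $(\log n)^r$ independent classes. BIC selects those classes if the covariance is unavailable, or if it is charged much more than they cost.

Several questions remain open. We have not closed the factor $r!$ for $r\ge2$, or the small gap for odd $N$. We do not claim that the exponent in Theorem 3 is sharp. Growing $N$, models without an intercept, and the local solutions found by EM are not covered.

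## Appendix

We use Mehler's formula (Szegő, 1975) in the following form. If $\alpha_1>\alpha_2>0$ and $a=\operatorname{arcosh}(\alpha_1/\alpha_2)$, then

$$\exp\{-\alpha_1(x^2+x'^2)/2+\alpha_2xx'\}=c_0\sum_{j\ge0}e^{-aj}\psi_j(x)\psi_j(x'). \tag{A.1}$$

The $\psi_j$ are the orthonormal Hermite functions at a scale determined by $\alpha_1,\alpha_2$. They satisfy $\|\psi_j\|_\infty\le K$ and $\|\psi_j\|_1\le K\sqrt{j+1}$.

**Lemma 1.** *Fix $s>0$ and put $a=\operatorname{arcosh}(1+1/s)$. For each $k$ there is a law $\nu$ with $k$ atoms in $[-K\sqrt k,K\sqrt k]$, with second moment at most $K$, such that*

$$H^2\{\nu*\mathcal N(0,1/s),\ \mathcal N(0,1+1/s)\}\le Kke^{-2ak}.$$

**Proof.** Let $\phi$ and $\gamma$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,s)$, and let $g=\gamma*\phi$. Gaussian integration shows that

$$\gamma(u)\gamma(u')\int\frac{\phi(x-u)\phi(x-u')}{g(x)}\,dx$$

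is a multiple of the kernel (A.1) at $(u,u')$, with $\alpha_2=(1+s)/(1+2s)$ and $\alpha_1=(1+1/s)\alpha_2$.

Let $x_i,\omega_i'$ be the $k$ Gauss–Hermite nodes and weights for $e^{-x^2}$, so that $x_i^2\le2k$. The rule does not overestimate the integral of a function whose $2k$th derivative is nonnegative. Applying this to $e^{(1-1/k)x^2}$ gives $\sum_i\omega_i'e^{x_i^2}\le e^2\sqrt{\pi k}$. After rescaling, we obtain nodes $|u_i|\le K\sqrt k$ and weights $\omega_i>0$ with $\sum_i\omega_i\le K\sqrt k$, such that $\sum_i\omega_i\psi_j(u_i)=\int\psi_j$ for $j<2k$.

Put $\tilde\nu=\sum_i\omega_i\gamma(u_i)\delta_{u_i}$. By (A.1),

$$\chi^2:=\int\frac{(\tilde\nu*\phi-g)^2}{g}=c_0\sum_{j\ge2k}e^{-aj}\Big\{\sum_i\omega_i\psi_j(u_i)-\int\psi_j\Big\}^2\le Kke^{-2ak}.$$

By the Cauchy–Schwarz inequality, $\tilde\nu$ has mass $1+O(\chi)$ and bounded second moment. Normalize it, divide its atoms by $\sqrt s$, and bound $H^2$ by the $\chi^2$ divergence. ∎

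**Lemma 2.** *Assume (C1) and the condition on $\boldsymbol\beta_c$ in (C3). Let $\nu_1,\dots,\nu_{C_0}$ be laws on trajectories with $C$ atoms in total. Suppose that every atom has $\|\zeta\|_\infty\le K\sqrt L$ and that $\int\|\zeta\|_\infty^2d\nu_c\le K$. Let $g$ be the density of $Z$ when $\zeta_c\sim\nu_c$. For large $n$, some $f^*\in\mathcal R_C$ satisfies*

$$E\log\frac{f_0}{f^*}(Z)\le KL\,\varepsilon^2,\qquad \varepsilon^2=H^2(f_0,g)+\frac Jn+\max_c\int\operatorname{dist}(\zeta,\mathcal S)^2d\nu_c.$$

**Proof.** Replace each coefficient function and each atom $\zeta$ by a nearest element of $\mathcal S$. This at most doubles their norms. Add the approximated atom to the intercept, and keep the variance $\sigma^2$. This gives $f^*\in\mathcal R_C$, and convexity of $H^2$ gives $H^2(f_0,f^*)\le K\varepsilon^2$.

Let $W=1+|\mathbf y|^2+\sum_j|\mathbf X(t_j)|^2$, which has an exponential moment. Half the mass of each $\nu_c$ lies in a fixed ball, so $\log(f_0/f^*)\le KW$. Apply the inequality $u\log u-u+1\le K(\sqrt u-1)^2(1+\log_+u)$ with $u=f_0/f^*$, and split the integral at $W=K'L$. This gives

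$$E\log(f_0/f^*)\le KL\,H^2(f_0,f^*)+KE(W;\,W>K'L).$$

The last term is $O(1/n)$ for a large constant $K'$. ∎

The next two lemmas control overfitting. Lemma 4 is a bound of the type in Gassiat and van Handel (2013), in a form that allows $f_0$ to lie outside the model.

We use two classical facts. Let $\mathcal V$ be an irreducible algebraic variety of complex dimension $k\ge1$ in a finite-dimensional Hermitian space. Normalize $2k$-dimensional volume so that the unit ball of $\mathbb C^k$ has volume one.

* Every ball of radius $R$ meets $\mathcal V$ in volume at most $\deg(\mathcal V)R^{2k}$ (Chirka, 1989).
* If $F$ is entire and $g_0\in\mathcal V$, then $|F(g_0)|\le\epsilon^{-2k}\int_{\mathcal V\cap\{\|g-g_0\|<\epsilon\}}|F|\,d\mathrm{vol}$. This is Lelong's inequality with a plurisubharmonic weight (Skoda, 1982).

**Lemma 3.** *Let $P:\mathbb C^m\to L^2(\mu;\mathbb C)$ be a polynomial map of degree at most $\Delta$, where $\Delta\ge1$. Put*

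$$F(g)=\exp\Big\{\frac n2\Big(1-\int g^2d\mu\Big)\Big\}\prod_{i=1}^n\frac{g(Z_i)}{\sqrt{f_0(Z_i)}}.$$

*Then $E\sup_gF(g)\exp(n\|g-\sqrt{f_0}\|^2/16)\le(8e^4\Delta)^m$, where $g$ ranges over the nonnegative functions in the image of $P$.*

**Proof.** Work in the span of $\sqrt{f_0}$ and the coefficients of $P$. On this finite-dimensional space $F$ is entire. Let $\mathcal V$ be the Zariski closure of the image, of dimension $k\le m$. A generic affine subspace of codimension $k$ meets the image in $\deg\mathcal V$ points. Its preimage is cut out by $k$ equations of degree at most $\Delta$, so it has at most $\Delta^k$ irreducible components by Bézout's inequality. Hence $\deg\mathcal V\le\Delta^k$.

Since $x\le e^{x-1}$ and $\operatorname{Re}\int g^2=\|g\|^2-2\|\operatorname{Im}g\|^2$,

$$E|F(g)|\le\exp\Big\{-\frac n2\big\||g|-\sqrt{f_0}\big\|^2+n\|\operatorname{Im}g\|^2\Big\}.$$

This settles the case $k=0$.

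Let $k\ge1$ and $R(g)=\|g-\sqrt{f_0}\|$. Suppose that $\|g-g_0\|<\epsilon$ for some $g_0\ge0$. Then $\|\operatorname{Im}g\|\le\epsilon$ and $\||g|-g\|\le2\epsilon$, so

$$E|F(g)|\le\exp\{-nR(g)^2/4+3n\epsilon^2\}.$$

Also $R(g_0)^2\le2R(g)^2+2\epsilon^2$. Apply Lelong's inequality at each nonnegative $g_0$ in the image, and enlarge the domain of integration to the union of the balls. The required expectation is at most

$$\epsilon^{-2k}e^{4n\epsilon^2}\int_{\mathcal V}e^{-nR^2/8}d\mathrm{vol}\le\epsilon^{-2k}e^{4n\epsilon^2}\Delta^k\,k!\,(8/n)^k,$$

by the volume bound. Take $\epsilon^2=k/n$. ∎

**Lemma 4.** *Assume (C1). With probability tending to one, simultaneously for all $\mathcal M\in\{\mathcal R_C,\mathcal F_C:C\le n\}$ and all $f\in\mathcal M$,*

$$2\{\ell(f)-\ell(f_0)\}\le-nH^2(f_0,f)/12+Kd(\mathcal M)\log L.$$

**Proof.** Let $\mathcal Z$ be the set on which all $|y_j|$ and $|\mathbf X(t_j)|$ are at most $L$. With probability tending to one, it contains every $Z_i$. Fix $\mathcal M$ and write $d=d(\mathcal M)$.

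*Covering.* Given $f\in\mathcal M$, raise each weight to at least $n^{-2}$. This gives $f_\theta\ge f$ with $\int f_\theta\le1+1/n$. The parameter $\theta$ lists the log-weights, the coefficient functions and the covariance parameters. It lies in a ball of radius $2L$ in a space of dimension at most $2d$, normed by the largest supremum norm of its entries. These parameters can be covered by $(KL^8)^{2d}$ balls of radius $L^{-7}/2$, each centered at one of them.

*Polynomial approximation.* Fix a center $\theta_0$, a complex $\theta$ with $\|\theta-\theta_0\|\le L^{-7}$, and $z\in\mathcal Z$. Inverse covariance matrices are $O(L)$ and residuals are $O(L^2)$. So the logarithm of each summand of $f_\theta(z)$ differs from its value at $\theta_0$ by $O(L^6L^{-7})$. For large $n$, the ratio $f_\theta(z)/f_{\theta_0}(z)$ is therefore within $0.3$ of 1. Its square root is holomorphic in $\theta$, with modulus in $[1/2,2]$.

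Take the Taylor polynomial of this root at $\theta_0$, of degree $\Delta=\lceil\log_2(4n)\rceil$. Multiply it by $1_{\mathcal Z}\sqrt{f_{\theta_0}}$ and call the result $P(\theta)$. Cauchy's estimate along complex lines bounds the Taylor remainder by $2^{1-\Delta}$ when $\|\theta-\theta_0\|\le L^{-7}/2$. For real $\theta$ in this ball, it follows that

$$P(\theta)=1_{\mathcal Z}\sqrt{f_\theta}\,(1+\eta),\qquad \eta\text{ real},\quad|\eta|\le1/n.$$

*Conclusion.* Put $\kappa=\int_{\mathcal Z^c}f_\theta$. Then

$$\int P(\theta)^2\le1-\kappa+7/n,\qquad H^2(f_0,f)\le3\|P(\theta)-\sqrt{f_0}\|^2+3\kappa+9/n.$$

When all $Z_i$ lie in $\mathcal Z$, these inequalities give

$$\tfrac12\{\ell(f)-\ell(f_0)\}+\tfrac n{48}H^2(f_0,f)\le\log F\{P(\theta)\}+\tfrac n{16}\|P(\theta)-\sqrt{f_0}\|^2+K.$$

Apply Lemma 3 at every center and use Markov's inequality. Outside an event of probability $L^{-d}$, the right side is at most $Kd\log L$ for all $f$. Since $d\ge C$, these probabilities sum to $o(1)$ over all models. ∎

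**Proof of Theorem 1.**

*Upper bounds.* For class $c$, choose a fixed positive diagonal matrix $\Sigma=\operatorname{diag}(s_q)$ with $V_c^TV_c\preceq\sigma^2\Sigma$ for all designs. This is possible by (C1). With common loadings, rotate the scores and take $\Sigma=V^TV/\sigma^2$. In either case put $a_q=\operatorname{arcosh}(1+1/s_q)$.

Within the class we can write $\mathbf y=\mathbf m_c+V_c(\xi+\eta)+e'$. Here $\xi,\eta,e'$ are independent, $\eta\sim\mathcal N(0,\Sigma^{-1})$ and $e'\sim\mathcal N(0,\sigma^2I-V_c\Sigma^{-1}V_c^T)$.

Replace the law of $\xi_q$ by the $k_q$-point law of Lemma 1, and do this in every class. The resulting density $g$ has $\sum_c\prod_{q\le r_c}k_q$ components, each with covariance $\sigma^2I$. The squared Hellinger distance is convex, is subadditive over products, and decreases under a common random transformation. Therefore

$$H^2(f_0,g)\le K\max_{c,q}k_qe^{-2a_qk_q}. \tag{A.2}$$

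Taking $k_q=\lfloor u/a_q\rfloor$ for large $u$ gives $H\le K\sqrt u\,e^{-u}$ with $O(u^r)$ components. With common loadings the number of components is at most $C_0u^r/\prod_qa_q$. This proves both upper bounds on $h_C$.

*Reduction to one design.* For the lower bounds, fix a design with the properties in (C2), and let constants depend on it. This suffices. Indeed, the conditional infimum $h_C(D)$ is measurable, and $h_C^2\ge Eh_C(D)^2$. So the constants can be taken uniform on an event of positive probability. Below, $f$ is any mixture allowed by Definition 1.

*Lower bound in (a).* Let class 1 have rank $r$. For $G=A,B$, choose an affine map $\xi_G$ with $\xi_G(\mathbf m_{1,G}+V_{1,G}\xi)=\xi$.

On $A$, the affine space of class 1 is contained in no other, by (C2) and maximality of $r$. So for each $c\ge2$ there is an affine function $l_c$ that vanishes on the space of class $c$ but not identically on that of class 1. If it is constant on the latter, scale the constant to 1. Put $\Pi(\xi)=\prod_{c\ge2}\sin l_c(\mathbf m_{1,A}+V_{1,A}\xi)$.

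Let $k=\lfloor C^{1/r}\rfloor+1$. For a complex unit vector $\gamma$, define

$$g_\gamma(\xi)=\sum_{\alpha\in\{0,\dots,k-1\}^r}\gamma_\alpha e^{i\alpha\cdot\xi/\sqrt k},$$

$$\Phi_A(M)=g_\gamma\{\xi_A(M)\}\prod_{c\ge2}\sin l_c(M),\qquad\Phi_B(M)=(\bar g_\gamma\Pi)\{\xi_B(M)\}.$$

Each $\Phi_G$ is a sum $\sum_\omega c_\omega e^{i\omega\cdot M}$ with $|\omega|\le K\sqrt k$ and $\sum|c_\omega|\le k^{r/2}$. Put

$$U_G=\sum_\omega c_\omega e^{\sigma^2|\omega|^2/2}e^{i\omega\cdot\mathbf y_G}.$$

Then $|U_G|\le e^{Kk}$, and $U_G$ has mean $\Phi_G(M)$ when $\mathbf y_G\sim\mathcal N(M,\sigma^2I)$.

The function $U_A$ is linear in $\gamma$, and $k^r>C$. So we can choose $\gamma$ such that $U_A$ has mean zero in every component of $f$. Then

$$E_f(U_AU_B)=0,\qquad E_{f_0}(U_AU_B)=\pi_1E|g_\gamma(\xi)\Pi(\xi)|^2,\quad\xi\sim\mathcal N(0,I_r).$$

On the cube $[-\pi\sqrt k,\pi\sqrt k]^r$, the function $|g_\gamma|^2$ has average 1 and is at most $k^r$. For small $\eta$, some factor of $\Pi$ has modulus below $\eta$ on at most a fraction $K\eta$ of the cube. Taking $\eta$ to be a small multiple of $k^{-r}$ shows that $|g_\gamma\Pi|^2$ has average at least $\eta^{2(C_0-1)}/2$.

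The normal density is at least $e^{-Kk}$ on the cube, so $E_{f_0}(U_AU_B)\ge e^{-Kk}$. Since $|U_AU_B|\le e^{Kk}$ and $\int|f_0-f|\le2H$, we obtain $H\ge e^{-Kk}$.

*Lower bound in (b).* Split $\mathbf y_G$ into its projection on $\operatorname{col}(V_G)$ and the residual $\mathbf y_G^\circ$. Within a class, the two residuals are independent of each other and of the projections.

By (C2), the class densities of $\mathbf y_G^\circ$ are distinct Gaussian translates, and so are linearly independent. Their dual basis gives bounded functions $b_{c,G}(\mathbf y_G^\circ)$ with mean 1 in class $c$ and mean 0 in the other classes. If $C_0=1$, take $b_{1,G}=1$.

Let $x_{c,G}\in\mathbb R^r$ be the standardized canonical variates of $\mathbf y_G-\mathbf m_{c,G}$. They are functions of the projection, and changing $c$ translates them by a constant. In class $c$, the pair $(x_{c,A},x_{c,B})$ has density $\varphi$, a product of standard bivariate normal densities with correlations $\rho_q$. Thus

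$$\varphi(x,x')\le K\exp\Big\{-\sum_q\frac{x_q^2+x_q'^2}{2(1+\rho_q)}\Big\}. \tag{A.3}$$

Fix $0<\kappa<1$ and put $w(x)=\exp[\kappa\sum_qx_q^2/\{4(1+\rho_q)\}]$. Applying (A.1) in each coordinate gives

$$w(x)w(x')\varphi(x,x')=c_0\sum_{\alpha\in\mathbb N_0^r}e^{-\alpha\cdot a(\kappa)}\psi_\alpha(x)\psi_\alpha(x'). \tag{A.4}$$

The $\psi_\alpha$ are orthonormal, and $\cosh a_q(\kappa)=\{1-\kappa(1-\rho_q)/2\}/\rho_q$. In particular $a_q(\kappa)\to a_q^*$ as $\kappa\to1$.

Define $u$ by $C_0u^r=(C+1)\,r!\prod_qa_q(\kappa)$. The number of $\alpha$ with $\alpha\cdot a(\kappa)\le u$ is at least the volume of the corresponding simplex, which is $(C+1)/C_0$. Take $g_1,\dots,g_{C_0}$ in the real span of these $\psi_\alpha$, with $\sum_c\|g_c\|_2^2=1$, and put

$$U_G=\sum_cb_{c,G}(\mathbf y_G^\circ)\,(wg_c)(x_{c,G}).$$

There are more than $C$ coefficients, so we can again make $U_A$ have mean zero in every component of $f$. Then $U=U_AU_B$ has $E_fU=0$. It also satisfies three bounds.

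1. By (A.4) and the choice of $b_{c,G}$, we have $E_{f_0}U\ge c_0e^{-u}$.
2. By the Cauchy–Schwarz inequality, (A.4) and (A.3), $(wg_c)^2(x)\le Ke^uw(x)^4\varphi(x,x)\le Ke^u$. Hence $|U|\le Ke^u$.
3. By (A.3) and $\kappa<1$, the product of $w(x)^2w(x')^2$ with any fixed translate of $\varphi$ is bounded. Hence $E_{f_0}U^2\le K\sum_{c,c'}\|g_c\|_2^2\|g_{c'}\|_2^2=K$.

Integrate $U$ against the identity $f_0-f=2\sqrt{f_0}(\sqrt{f_0}-\sqrt f)-(\sqrt{f_0}-\sqrt f)^2$. This gives

$$c_0e^{-u}\le KH+Ke^uH^2,$$

so $H\ge c_0e^{-u}$. Let $C\to\infty$ and then $\kappa\to1$. ∎

**Proof of Theorem 2.** Put $Q(\mathcal M)=\mathrm{BIC}(\mathcal M)+2\ell(f_0)$. By Lemma 4, with probability tending to one and uniformly over the candidates,

$$Q(\mathcal M)\ge\frac n{12}\inf_{f\in\mathcal M}H^2(f_0,f)+\{1-o(1)\}d(\mathcal M)L. \tag{A.5}$$

For a nonrandom $f^*\in\mathcal M$, the negative part of $\ell(f_0)-\ell(f^*)$ has mean at most 1. Markov's inequality therefore gives

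$$Q(\mathcal M)\le d(\mathcal M)L+O_P\{1+nE\log(f_0/f^*)\}. \tag{A.6}$$

In (A.2) take $k_q=\lceil(\Lambda+\log L)/(2a_q)\rceil$, so that $H^2(f_0,g)=O(J/n)$. Since $\Lambda\asymp L$, the number of components is $C^*\asymp L^r$. With common loadings, $C^*\sim C_0\Lambda^r/\prod_q(2a_q)$.

By Lemma 1 and (C3), Lemma 2 applies with $\varepsilon^2=O(J/n)$. Hence

$$Q(\mathcal R_{\hat C})\le Q(\mathcal R_{C^*})\le d(\mathcal R_{C^*})L+O_P(JL)=\{1+o_P(1)\}d(\mathcal R_{C^*})L.$$

Compare this with each of the two terms in (A.5). We obtain

$$\hat C\le\{1+o_P(1)\}C^*,\qquad h_{\hat C}^2=O_P(L^{r+1}J/n).$$

The first relation gives the upper bounds. The second gives $\log(1/h_{\hat C})\ge\{1-o_P(1)\}\Lambda/2$. Theorem 1(a) then gives the lower bound in (a). In particular $\hat C\to\infty$ in probability, and Theorem 1(b) gives the lower bound in (b). Corollary 1 is the balanced case with $r=1$ and $s_1=N\tau^2/\sigma^2$. ∎

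**Proof of Theorem 3.** Draw $k=\lceil\sqrt{n/J}\rceil$ independent copies of each $\zeta_c$, and let $\nu_c$ be their empirical law. Given $D$, the expected $\chi^2$ divergence of the resulting class density from the true one equals

$$k^{-1}\big[\det\big(I+\sigma^{-2}\{\Gamma_c(t_j,t_l)\}\big)-1\big]\le K/k.$$

The norm $\|\zeta_c\|_\infty$ has Gaussian tails by Fernique's theorem. So, by Markov's inequality, some draw satisfies the hypotheses of Lemma 2 with $\varepsilon^2=O(\sqrt{J/n})$. Now (A.5) and (A.6) give

$$\inf_{f\in\mathcal R_{\hat C}}H^2(f_0,f)=O_P(L\sqrt{J/n}). \tag{A.7}$$

Condition on the path $\mathbf X(\cdot)$. Regard $E\{e^{i(y_1-y_2)}\mid\mathbf X(\cdot),t_1=s,t_2=t\}$ as a kernel on $L^2[0,1]$. Under any $f\in\mathcal R_C$ it has rank at most $C$. Under $f_0$ it equals

$$\sum_c\pi_cu_c(s)\overline{u_c(t)}\,e^{\Gamma_c(s,t)},\qquad u_c(t)=\exp\big[i\mathbf X(t)^T\boldsymbol\beta_c(t)-\{\Gamma_c(t,t)+\sigma^2\}/2\big].$$

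Every summand is positive semidefinite. So is the kernel $e^{\Gamma_1(s,t)}-\Gamma_1(s,t)$, by the Schur product theorem. Since $|u_1|$ is bounded below, the $q$th eigenvalue under $f_0$ is at least $c_0\lambda_q$.

The expected squared Hilbert–Schmidt distance between the two kernels is at most $4H^2(f_0,f)$. By the Eckart–Young theorem,

$$H^2(f_0,f)\ge c_0\sum_{q>C}\lambda_q^2\ge c_0C^{1-2b}.$$

Combining this with (A.7) and $n/J\ge n^\delta$ proves the claim. ∎

**Proof of Theorem 4.** The proof of Theorem 2 and (A.5) show that $Q(\mathcal R_{\hat C})\asymp JL^{r+1}$ with probability tending to one.

For (a), inequality (A.5) gives $Q(\mathcal F_C)\ge J_\Gamma^2L/2$ for all $C$. This is of larger order than $JL^{r+1}$.

For (b), replace the coordinates of $\boldsymbol\beta_c$ by nearest elements of $\mathcal S$, and the $v_{qc}$ by nearest elements of $\mathcal S'$. This gives $f^*\in\mathcal F_{C_0}$. Convexity and the formula for the divergence between Gaussian laws give $nE\log(f_0/f^*)=O(J+J_\Gamma^2)$. By (A.6), $Q(\mathcal F_{C_0})\le O_P\{(J+J_\Gamma^2)L\}=o_P(JL^{r+1})$. ∎

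## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium*, 5:111–150.

Bauer, D. J. and Curran, P. J. (2004). The integration of continuous and discrete latent variable models: potential problems and promising opportunities. *Psychological Methods*, 9:3–29.

Cai, D., Campbell, T., and Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. *Proceedings of the 38th International Conference on Machine Learning*.

Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.

Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59:1115–1128.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Heggeseth, B. C. and Jewell, N. P. (2013). The impact of covariance misspecification in multivariate Gaussian mixtures on estimation and inference. *Statistics in Medicine*, 32:2790–2803.

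Karvonen, T., Oates, C. J., and Girolami, M. (2021). Integration in reproducing kernel Hilbert spaces of Gaussian kernels. *Mathematics of Computation*, 90:2209–2233.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *Journal of the Royal Statistical Society: Series B*, 76:97–111.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73:13–22.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Nagin, D. S. (1999). Analyzing developmental trajectories: a semiparametric, group-based approach. *Psychological Methods*, 4:139–157.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

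Skoda, H. (1982). Prolongement des courants, positifs, fermés de masse finie. *Inventiones Mathematicae*, 66:361–376.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wang, S., Huang, M., Wu, X., and Yao, W. (2016). Mixture of functional linear models and its application to CO₂-GDP functional data. *Computational Statistics & Data Analysis*, 97:1–15.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *48th Annual Allerton Conference on Communication, Control, and Computing*.
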